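# Weighted Proximal Operators of Non-Convex Overlapping Group Penalties in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive proximal methods evaluate a weighted proximal operator at every update. For the group Minimax Concave Penalty (MCP), this operator is known when the groups are disjoint and the step size is small enough to make the underlying problem convex. We show that neither restriction is needed for tractability. For any overlapping groups, any step size and any diagonal preconditioner, the non-convex proximal problem can be solved globally to accuracy $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. The output vanishes wherever an exact solution does. This holds for every concave, non-decreasing, continuous piecewise quadratic penalty of the group norms, including MCP, SCAD and capped $\ell_1$. In contrast, the problem becomes NP-hard when a rank-one matrix is added to the preconditioner.

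## 1 Introduction

Models with structured sparsity are commonly trained by minimizing an objective of the form

$$f(x)+h(x),\qquad h(x)=\sum_{g\in\mathcal G}\rho_g(\|x_g\|_2),\tag{1}$$

where $f$ is a loss and $\mathcal G$ is a collection of groups of variables. Linear functions $\rho_g$ give the mixed $\ell_1/\ell_2$ norm. Concave functions such as MCP (Zhang, 2010) are used to avoid shrinking the groups that remain active. With an adaptive optimizer (Yun et al., 2020), each update requires an element of

$$\operatorname{prox}^D_{\alpha h}(x)=\operatorname*{argmin}_{z\in\mathbb R^n}\Phi_x(z),\qquad \Phi_x(z)=\tfrac12\|z-x\|_D^2+\alpha h(z).\tag{2}$$

Here $\alpha>0$ is the step size, $D=\operatorname{diag}(d_1,\dots,d_n)\succ0$ is the preconditioner, and $\|z\|_D^2=\langle z,Dz\rangle$.

Deleu and Bengio (2021) derived this operator for group MCP under two conditions. The groups must be disjoint, and the step size must satisfy $\alpha<\beta d_{\min}$, where $1/\beta$ is the concavity of the penalty. Their own application gives reasons to remove both. They propose nested groups for self-attention layers. They also observe that pruning a channel makes its incoming weights irrelevant. The gradients of these weights then vanish, so Adam's $d_i$ decays to its floor, $10^{-8}$ by default. With their initial VGG hyperparameters, the condition requires $d_{\min}>2\cdot10^{-7}$.

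Without the two conditions, (2) is neither convex nor separable. Each group may have competing local minima, and overlaps couple the choices between them. It is natural to ask whether the operator can still be computed.

In this paper, we show that it can, to any number of digits, in polynomial time. After a change of variables, the objective is submodular, which by itself gives a running time polynomial in $1/\varepsilon$. To reach $\log(1/\varepsilon)$, we prove a property of the Euclidean group norms: near any almost optimal point, the Hessian of the whole objective controls all higher-order terms, even if its positive and negative curvatures nearly cancel. We combine this with a scheme that repeatedly discards the regions that are not almost optimal. We also give an explicit solution for disjoint groups at every step size, and show that tractability is lost for non-diagonal preconditioners.

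## 2 Related work

**Overlapping groups.** For convex penalties and $D=I$, the proximal operator can be computed by composition for tree-structured groups (Jenatton et al., 2011), by network flows for $\ell_\infty$ norms (Mairal et al., 2011), and through a smooth dual for $\ell_2$ norms (Yuan et al., 2013). Jenatton et al. also describe a dynamic program for the tree-structured $\ell_0$ penalty.

For continuous non-convex penalties, Chen and Selesnick (2014) limit the concavity so that (2) stays convex, while Yuan et al. (2013) solve a sequence of convex problems without a global guarantee. Atenas and Solodov (2026) study splitting methods that use stationary points of the proximal problem. To our knowledge, no global algorithm polynomial in $\log(1/\varepsilon)$ was known for overlapping group MCP or SCAD, even with $D=I$.

**Submodular minimization.** The closest global guarantees are those of Bach (2019) and Axelrod et al. (2020). The latter minimize a smooth, $L$-Lipschitz submodular function on $[0,1]^N$ with $\tilde O(NL^6/\varepsilon^6)$ evaluations, which is exponential in the number of digits. Semidefinite relaxations are exact for some submodular quadratics (Kim and Kojima, 2003; Burer et al., 2026), but our objective is not a polynomial.

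We use several classical ideas: monotone comparison of minimizers (Topkis, 1978), the description of a sublattice by pairs of coordinates (Baker and Pixley, 1975), and the Lovász (1983) extension, whose robustness to noise was studied by El Halabi and Jegelka (2020). Shrinking a lattice of candidates as accuracy improves is reminiscent of Iwata et al. (2001).

## 3 Non-convex structured sparsity inducing penalties

### 3.1 Admissible penalties

The collection $\mathcal G$ is arbitrary, and groups may be repeated. We call $\rho:\mathbb R_+\to\mathbb R_+$ *admissible* if it is continuous, concave, non-decreasing and piecewise quadratic, with $\rho(0)=0$. It is specified by its finitely many breakpoints and coefficients. In complexity statements, all data are rational and time is counted in bit operations.

### 3.2 Variational form

For $\lambda>0$ and $\beta,\kappa\ge0$, let

$$\rho(\theta;\kappa,\beta,\lambda)=\min_{w\in[0,1]}\Big\{\lambda(1-w)\theta+\lambda\kappa w+\tfrac12\beta\lambda^2w^2\Big\}.\tag{3}$$

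This is the representation behind the local linear approximation of Zou and Li (2008). The slope of (3) equals $\lambda$ on $[0,\kappa]$ and decreases linearly to zero at $\kappa+\beta\lambda$. We recover MCP for $\kappa=0$, SCAD (Fan and Li, 2001) for $\kappa=\lambda$, and capped $\ell_1$ for $\beta=0$.

On a bounded interval $[0,\bar\theta]$, every admissible penalty is a sum of such functions. Indeed, its derivative is non-negative, non-increasing and piecewise affine, and decomposes as follows:

- A piece $[a,b]$ of slope $-s<0$ contributes $(\kappa,\beta,\lambda)=(a,1/s,s(b-a))$.
- A downward jump of size $\lambda$ at $a$ contributes $(a,0,\lambda)$.
- A final value $\lambda>0$ contributes $(\bar\theta,0,\lambda)$.

Since groups may be repeated, it will suffice to treat penalties of the form (3).

## 4 Weighted proximal operators without convexity

We begin with one group, which settles the disjoint case.

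**Theorem 1 (MCP / $\ell_2$ at any step size).** *Let $h(z)=\rho(\|z\|_2;0,\beta,\lambda)$ with $\beta>0$. For $\theta\in[0,\beta\lambda]$, define*

$$z(\theta)_i=\frac{d_i\beta\theta x_i}{(d_i\beta-\alpha)\theta+\alpha\beta\lambda},\qquad G(\theta)=\sum_{i=1}^n\left[\frac{d_i\beta x_i}{(d_i\beta-\alpha)\theta+\alpha\beta\lambda}\right]^2.$$

*Let $\theta^\star$ be the smallest $\theta\in[0,\beta\lambda]$ with $G(\theta)\le1$, or $\beta\lambda$ if there is none. Then whichever of $z(\theta^\star)$ and $x$ has the smaller value of $\Phi_x$ belongs to $\operatorname{prox}^D_{\alpha h}(x)$.*

See Appendix A.1 for the proof. The function $G$ is that of Deleu and Bengio (2021), but the final comparison is now necessary. For example, take $n=1$, $d_1=1/4$, $\alpha=\beta=2$ and $\lambda=1/2$. At $x=3/2$ the solution is $0$, although $|x|>\beta\lambda$. At $x=2$, both $0$ and $2$ are solutions.

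Our main result allows the groups to overlap.

**Theorem 2 (Overlapping groups).** *There is a deterministic algorithm which takes any groups $\mathcal G$, admissible penalties $\rho_g$, diagonal $D\succ0$, $\alpha>0$, $x$ and $\varepsilon\in(0,1)$, and runs in time polynomial in the input size and $\log(1/\varepsilon)$. It returns $\tilde z\in\mathbb Q^n$ and $\tau\in[1-\varepsilon,1]$ such that:*

1. *$\Phi_x(\tilde z)\le\min\Phi_x+\varepsilon$;*
2. *$|\tilde z_i|\le|z_i^\star|$ for every $i$ and every $z^\star\in\operatorname{prox}^D_{\alpha h}(x)$;*
3. *$\|\tilde z-z^\star\|_2\le\varepsilon$ for every $z^\star\in\operatorname{prox}^D_{\alpha h}(\tau x)$.*

The proof is in Appendix A.2, and rests on Section 5. By the second property, any group removed by an exact solution is exactly zero in the output. The third property involves a small perturbation of the input because, as the example shows, exact solutions at $x$ itself can be far apart.

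For convex penalties, Becker et al. (2019) reduce diagonal-plus-rank-one preconditioners to diagonal ones by scalar root finding. Unless P = NP, MCP admits no efficient reduction of this kind.

**Proposition 1 (Non-diagonal preconditioners).** *If $D$ is replaced by $\frac14I+aa^\top$, finding an $\varepsilon$-optimal point of (2), with $\varepsilon$ encoded in binary, is NP-hard. This holds for MCP with singleton groups.*

The reduction is in Appendix A.3. For general quadratic losses, hardness with concave penalties is well known (Chen et al., 2019).

## 5 Convergence analysis

Projecting $z_i$ onto the segment between $0$ and $x_i$ does not increase $h$, and it strictly decreases the quadratic term if it moves $z_i$. Every solution therefore lies in these segments. After flipping signs and deleting zero coordinates and empty groups, we may assume $x>0$. By Section 3.2 with $\bar\theta=\|x\|_1$, we may also assume that each $\rho_g$ has the form (3).

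Write $z=x\odot u$ for the coordinatewise product, and let $y=(u,w)\in[0,1]^N$, where $N=n+|\mathcal G|$. For $\tau\in[0,1]$, define

$$H_\tau(y)=P_\tau(y)+\alpha\sum_{g\in\mathcal G}\lambda_g(1-w_g)\,\|(x\odot u)_g\|_2,\tag{4}$$

$$P_\tau(y)=\tfrac12\sum_id_ix_i^2(u_i-\tau)^2+\alpha\sum_g\big(\lambda_g\kappa_gw_g+\tfrac12\beta_g\lambda_g^2w_g^2\big).$$

Then $\min_wH_\tau(u,w)=\Phi_{\tau x}(x\odot u)$. We fix $\tau$, write $H=H_\tau$, and let $H^\star$ be its minimum on the cube. The function $H$ is Lipschitz for $\|\cdot\|_\infty$, with constant

$$L=1+\|x\|_D^2+\alpha\sum_g\lambda_g(2\|x\|_1+\kappa_g+\beta_g\lambda_g).$$

For $z>0$ and $i\ne j$, we have $\partial_i\|z\|_2\ge0$ and $\partial_i\partial_j\|z\|_2=-z_iz_j/\|z\|_2^3\le0$. All mixed second derivatives of $H$ are thus non-positive in the open cube. By continuity, $H$ is *submodular* on the closed cube:

$$H(y\vee y')+H(y\wedge y')\le H(y)+H(y'),\tag{5}$$

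where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

For $y\in(0,1)^N$, let $r_j=\min(y_j,1-y_j)$ and $\|v\|_y=\max_j|v_j|/r_j$. Write

$$H(y+v)=H(y)+\ell(v)+Q(v)+R(v),$$

where $\ell$ and $Q$ are the linear and quadratic Taylor terms at $y$. The following estimate is the core of the analysis.

**Proposition 2 (Almost optimal points).** *If $H(y)\le H^\star+\Delta$, then for all $v$ with $\|v\|_y\le1/2$,*

$$|R(v)|\le13\,\|v\|_y\,\big(Q(v)+16\Delta\|v\|_y^2\big).\tag{6}$$

This is proved in Appendix B.1. The inequality resembles self-concordance (Nesterov and Nemirovskii, 1994), but here it follows from near-optimality in a non-convex problem. It fails for general submodular functions. For instance, $(y_2-y_1^2)^2$ is submodular on the unit square, and has $Q=0\ne R$ along the tangents to its curve of minimizers.

Proposition 2 lets us minimize $H$ accurately on any small box that contains an almost optimal point. Submodularity will let us avoid all other boxes.

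Given $\varepsilon\le1/2$, let $b=\lceil\log_2(2L/\varepsilon)\rceil$ and $\delta=2^{-b}$. Let $\eta$ be the largest power of two not exceeding $1/(4000N^4b)$. Cut each interval $[2^{-j-1},2^{-j}]\subseteq[\delta,1/2]$ into $1/\eta$ equal pieces, and reflect them about $1/2$. This covers $[\delta,1-\delta]$ by consecutive closed intervals $I_1,\dots,I_K$, with $K\le2b/\eta$.

For $k\in[K]^N$, the *cell* $C_k$ is $\prod_jI_{k_j}$, and its value is $\varphi(k)=\min_{C_k}H$. A *witness* is a pair $(k,y)$ with $y\in C_k$. A set $W$ of witnesses defines the set of candidate cells

$$\mathcal L(W)=\big\{k:\ \text{for all }i,j\in[N],\text{ some }(k',y')\in W\text{ has }k'_i\ge k_i\text{ and }k'_j\le k_j\big\}.$$

> **Algorithm 1: Global minimization of $H$**
>
> 1. Set $\Delta=L$. Let $W$ contain every $k$ with at most two entries different from $1$, paired with a corner of $C_k$.
> 2. While $\Delta>\varepsilon/2$:
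>    - For all $i,j\in[N]$ and $a,a'\in[K]$, form $\mathcal S=\{k\in\mathcal L(W):k_i\ge a,\ k_j\le a'\}$. If it is non-empty, find a witness $(k,y)$ with $k\in\mathcal S$, and a number $\hat\varphi$, such that
>      $$H(y)\le\hat\varphi\le\min_{\mathcal S}\varphi+\Delta/4.\tag{7}$$
>    - Replace $W$ by those new witnesses whose $\hat\varphi$ is within $\Delta/4$ of the smallest found in this round.
>    - Halve $\Delta$.
> 3. Return the point of any witness.

**Theorem 3.** *Algorithm 1 can be implemented in time polynomial in the input size and $\log(1/\varepsilon)$. Its output satisfies $H(y)\le H^\star+\varepsilon$.*

Appendix B contains the proof, and Appendix C describes the subroutines.

## 6 Conclusion

The weighted proximal operator of group MCP can be computed in polynomial time without any condition on the step size or the overlaps. The same holds for all admissible penalties, while a rank-one change of the preconditioner makes the problem NP-hard.

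For disjoint groups, Theorem 1 requires only a scalar root and one comparison per group. Theorem 2 is a complexity result: its polynomial has a large degree, and we have not implemented the algorithm. Finding a version cheap enough for training remains open, as does the case of $\ell_q$ and logarithmic penalties, which Proposition 2 does not cover.

## A Proofs

### A.1 Weighted proximal operator of MCP / $\ell_2$

*Proof of Theorem 1.* For $\theta\in(0,\beta\lambda]$, let $\nu(\theta)=\lambda/\theta-1/\beta\ge0$. For all $t\ge0$,

$$\rho(t;0,\beta,\lambda)=\inf_{0<\theta\le\beta\lambda}\tfrac12\big(\nu(\theta)t^2+\lambda\theta\big),$$

with the infimum attained at $\min(t,\beta\lambda)$ when $t>0$. Hence $\min\Phi_x=\inf_\theta\psi(\theta)$, where

$$\psi(\theta)=\min_z\Big\{\tfrac12\|z-x\|_D^2+\tfrac\alpha2\nu(\theta)\|z\|_2^2\Big\}+\tfrac{\alpha\lambda}2\theta .$$

The inner minimizer is $z(\theta)$, so $\Phi_x(z(\theta))\le\psi(\theta)$. This extends continuously to $\theta=0$, where $z(0)=0$. Differentiating gives

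$$\psi'(\theta)=\frac{\alpha\lambda}2\Big(1-\frac{\|z(\theta)\|_2^2}{\theta^2}\Big)=\frac{\alpha\lambda}2\big(1-G(\theta)\big).$$

The denominators in $G$ are affine and positive on $[0,\beta\lambda]$. Thus $G$ is convex, and $\{G\le1\}$ is a possibly empty interval. It follows that $\psi$ decreases up to $\theta^\star$, is non-decreasing on that interval, and decreases afterwards. Its minimum is attained at $\theta^\star$ or at $\beta\lambda$, and $z(\beta\lambda)=x$. ∎

### A.2 Weighted proximal operator for overlapping groups

Let $\Psi_\tau(u)=\min_wH_\tau(u,w)$ on $[0,1]^n$, so that $\operatorname{prox}^D_{\alpha h}(\tau x)=x\odot\operatorname{argmin}\Psi_\tau$. Applying (5) at minimizing values of $w$ shows that $\Psi_\tau$ is submodular. With $c_i=d_ix_i^2$, we have $\Psi_\tau(u)=\Psi_0(u)-\tau\langle c,u\rangle$ up to a term independent of $u$. The next lemma is a quantitative form of the argument of Topkis (1978).

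**Lemma 1.** *Let $\tau<\tau'$. If $u$ is $\gamma$-optimal for $\Psi_\tau$ and $u'$ is $\gamma'$-optimal for $\Psi_{\tau'}$, then*

$$(\tau'-\tau)\langle c,(u-u')_+\rangle\le\gamma+\gamma'.$$

*Proof.* Add the inequalities $\Psi_\tau(u)\le\Psi_\tau(u\wedge u')+\gamma$ and $\Psi_{\tau'}(u')\le\Psi_{\tau'}(u\vee u')+\gamma'$. Then use the submodularity of $\Psi_0$, together with $u-u\wedge u'=u\vee u'-u'=(u-u')_+$. ∎

*Proof of Theorem 2.* Let $\omega=2^{-p}$ be the largest power of two such that $4L\omega(1+\|x\|_\infty/c_{\min})\le\varepsilon$, and let $\gamma=c_{\min}\omega^3/2$. For each value of $\tau$ that we need, Theorem 3 provides a $\gamma$-optimal point $u(\tau)$ of $\Psi_\tau$ in polynomial time.

Bisect the interval $[1-\omega,1]$ a total of $p$ times. Each time, keep the half over which $\langle c,u(\cdot)\rangle$ has the smaller increment. The initial increment is at most $\|c\|_1\le L$. The final interval $[\tau_0,\tau_1]$ therefore has length $\omega^2$ and satisfies

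$$\langle c,u(\tau_1)-u(\tau_0)\rangle\le L\omega.$$

Return its midpoint $\tau$, and $\tilde z=x\odot\tilde u$ with $\tilde u=(u(\tau_0)-\omega\mathbf 1)_+$.

Let $u^\star$ minimize either $\Psi_1$ or $\Psi_\tau$. Both parameters exceed $\tau_0$ by at least $\omega^2/2$, so Lemma 1 gives $u(\tau_0)\le u^\star+\omega\mathbf 1$. Hence $\tilde u\le u^\star$, which proves property 2.

If $u^\star$ minimizes $\Psi_\tau$, Lemma 1 also gives $u^\star\le u(\tau_1)+\omega\mathbf 1$. Thus $\langle c,u^\star-\tilde u\rangle\le3L\omega$. Since $u^\star-\tilde u\ge0$,

$$\|x\odot(u^\star-\tilde u)\|_2\le3L\omega\|x\|_\infty/c_{\min}\le\varepsilon,$$

which is property 3.

Finally, $\Psi_\tau(u)$ is $L$-Lipschitz in each of $u$ and $\tau$. Property 1 follows from

$$\Psi_1(\tilde u)\le\Psi_{\tau_0}(u(\tau_0))+2L\omega\le\min\Psi_1+\gamma+3L\omega\le\min\Psi_1+\varepsilon.\qquad∎$$

### A.3 Non-diagonal preconditioners

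*Proof of Proposition 1.* Consider a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $s$. Set $a_0=2s$, $x_0=-1$, and $x_i=2$ for $i\ge1$. Take $\alpha=\beta=2$ and $\lambda=1/2$. The objective is

$$\Phi_x(z)=\sum_{i=0}^n\phi_i(z_i)+\tfrac12\langle a,z-x\rangle^2,\qquad\phi_i(t)=\tfrac18(t-x_i)^2+q(t),$$

where $q(t)=|t|-t^2/2\ge|t|/2$ for $|t|\le1$, and $q(t)=1/2$ otherwise. Checking these two ranges gives

$$\phi_0(t)\ge\tfrac18+\tfrac1{16}t^2,\qquad\phi_i(t)\ge\tfrac12+\tfrac18\operatorname{dist}(t,\{0,2\})^2\quad(i\ge1),$$

with equality at $0$ and on $\{0,2\}$, respectively. Let $\hat z$ be a point of $\{0\}\times\{0,2\}^n$ nearest to $z$, and let $v_0=n/2+1/8$. Then

$$\Phi_x(z)\ge v_0+\tfrac1{16}\|z-\hat z\|_2^2+\tfrac12\langle a,z-x\rangle^2,\qquad\langle a,\hat z-x\rangle=2\Big(s-\sum_{i\ge1:\,\hat z_i=0}a_i\Big).$$

If the instance is feasible, then $\min\Phi_x=v_0$. Otherwise $|\langle a,\hat z-x\rangle|\ge2$ for every $z$, so either $|\langle a,z-x\rangle|\ge1$ or $\|z-\hat z\|_2\ge1/\|a\|_2$. In that case $\min\Phi_x\ge v_0+1/(16\|a\|_2^2)$. Accuracy $\varepsilon=1/(32\|a\|_2^2)$ distinguishes the two cases. ∎

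## B Proof of the convergence analysis

### B.1 Almost optimal points

*Proof of Proposition 2.* We compute the remainder exactly, bound it in non-negative directions, and then pass to arbitrary signs.

**Expression of the remainder.** Fix a group $g$, and drop its index from the following quantities. Let $A=\alpha\lambda_g(1-w_g)\|(x\odot u)_g\|_2$ be its term in (4). Let $\mathbb E$ denote the average over $i\in g$ with weights proportional to $x_i^2u_i^2$. Writing $v_g$ for the displacement of $w_g$, set

$$\xi_i=\frac{v_i}{u_i},\quad\zeta=\frac{v_g}{1-w_g},\quad\mu=\mathbb E\xi,\quad\bar\mu=\mathbb E|\xi|,\quad V=\mathbb E\xi^2-\mu^2.$$

At $y+v$, the term equals $A(1-\zeta)\sqrt{(1+\mu)^2+V}$. Put $S=1+\mu+\sqrt{(1+\mu)^2+V}$. The square root equals $1+\mu+V/S$, so $S=2+2\mu+V/S$. The term is therefore

$$A\Big[(1-\zeta)(1+\mu)+\frac V2\Big]-\frac{AV}S\Big(\zeta+\mu+\frac V{2S}\Big).$$

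The first part is a quadratic polynomial in $v$, and the second is $O(\|v\|^3)$. Hence

$$Q(v)=Q_P(v)+\sum_gA\Big(\frac V2-\zeta\mu\Big),\qquad R(v)=-\sum_g\frac{AV}S\Big(\zeta+\mu+\frac V{2S}\Big),\tag{8}$$

where $Q_P$ is the diagonal quadratic form coming from $P_\tau$.

If $\|v\|_y\le1/2$, then $|\xi_i|,|\zeta|\le1/2$. This gives $1\le S\le3$ and $V\le\bar\mu/2$, and so

$$|R(v)|\le\tfrac54\sum_gAV(\bar\mu+|\zeta|).\tag{9}$$

**Non-negative directions.** Define the cubic form $T(v)=\sum_gAV(\mu+\zeta)$. Let $v\ge0$ with $\|v\|_y\le1/2$. All groups contribute to $R(v)$ with the same sign, and (8) and (9) give

$$T(v)\ge0,\qquad R(v)\le-\tfrac13T(v),\qquad R(-v/4)\le\tfrac5{256}T(v).$$

Both $y+v$ and $y-v/4$ lie in the cube, so their values are at least $H(y)-\Delta$. Thus

$$\ell(v)+Q(v)-\tfrac13T(v)\ge-\Delta,\qquad-\tfrac14\ell(v)+\tfrac1{16}Q(v)+\tfrac5{256}T(v)\ge-\Delta.$$

Add four times the second inequality to the first. Since $\frac13-\frac5{64}\ge\frac14$, we obtain

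$$T(v)\le5Q(v)+20\Delta.\tag{10}$$

**Arbitrary directions.** Let $0<t=\|v\|_y\le1/2$, and let $|v|$ be the vector of absolute values. Applying (10) to $|v|/(2t)$ gives

$$0\le T(|v|)\le10t\big(Q(|v|)+16\Delta t^2\big).\tag{11}$$

For each group, $V(v)=V(|v|)+\bar\mu^2-\mu^2$. Let $X=\sum_gA(\bar\mu^2-\mu^2)\ge0$. By (8),

$$Q(v)-Q(|v|)=\tfrac12X+\sum_gA(|\zeta|\bar\mu-\zeta\mu)\ge\tfrac12X.$$

Using (9), the bound $\bar\mu+|\zeta|\le2t$, and (11), we conclude that

$$|R(v)|\le\tfrac54\big(T(|v|)+2tX\big)\le\tfrac{25}2t\big(Q(|v|)+16\Delta t^2\big)+5t\big(Q(v)-Q(|v|)\big).$$

Both parentheses on the right are non-negative, so (6) follows. ∎

### B.2 Minimization within a cell

By construction, any two points $y,y'$ of a cell satisfy $\|y'-y\|_y\le\eta$.

**Lemma 2.** *Given $\Gamma>0$ and $y_0\in C_k$ with $H(y_0)\le H^\star+\Gamma$, we can find $y\in C_k$ with $H(y)\le\varphi(k)+65N\eta^2\Gamma$ by approximately solving $O(\log(1/\eta))$ convex quadratic programs.*

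*Proof.* Let $e=32N\eta^2\Gamma$, and note that $2e\le\Gamma$. Suppose the current point $y\in C_k$ satisfies $H(y)\le H^\star+2\Gamma$. Define

$$\tilde Q(v)=Q(v)+32\Gamma\sum_jv_j^2/r_j^2.$$

By Proposition 2 with $\Delta=2\Gamma$, this quadratic form is non-negative near the origin, and hence convex. For $y+v\in C_k$, we have $\tilde Q-e\le Q\le\tilde Q$ and $|R|\le13\eta\tilde Q\le\tilde Q/3$. Therefore

$$\ell(v)+\tfrac23\tilde Q(v)-e\ \le\ H(y+v)-H(y)\ \le\ \ell(v)+\tfrac43\tilde Q(v)=:M(v).$$

Let $y+v^\star$ minimize $H$ on $C_k$, and let $\gamma=H(y)-\varphi(k)$. The point $y+v^\star/2$ lies in $C_k$, and

$$M(v^\star/2)=\tfrac12\big(\ell(v^\star)+\tfrac23\tilde Q(v^\star)\big)\le\tfrac12(e-\gamma).$$

Minimizing $M$ over $C_k-y$ to accuracy $e/2$ thus gives a new point with gap at most $\gamma/2+e$.

Starting from $y_0$, the gaps satisfy $\gamma_t\le2^{-t}\gamma_0+2e$. In particular $H(y_t)\le H(y_0)+2e\le H^\star+2\Gamma$, so the supposition holds at every step. Since $\gamma_0\le\Gamma$, after $\lceil2\log_2(1/\eta)\rceil$ steps the gap is at most $\eta^2\Gamma+2e\le65N\eta^2\Gamma$. ∎

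### B.3 The lattice of candidate cells

If $y\in C_k$ and $y'\in C_{k'}$, then $y\vee y'\in C_{k\vee k'}$ and $y\wedge y'\in C_{k\wedge k'}$. Hence $\varphi$ is submodular. Fix a minimizer $k^\star$, and let $\varphi^\star=\varphi(k^\star)$. This is the minimum of $H$ on $[\delta,1-\delta]^N$, so

$$\varphi^\star\le H^\star+L\delta\le H^\star+\varepsilon/2.\tag{12}$$

**Lemma 3.** *Each pair constraint defining $\mathcal L(W)$ is preserved by $\vee$ and $\wedge$. If all witnesses in $W$ have value at most $\varphi^\star+\Delta$, then for any $k\in\mathcal L(W)$ we can construct $y\in C_k$ with $H(y)\le\varphi^\star+N^2\Delta$.*

*Proof.* Suppose two indices satisfy the constraint for $(i,j)$. A witness for the one with the larger $i$-th entry serves for their maximum. A witness for the one with the smaller $j$-th entry serves for their minimum.

Now let $k\in\mathcal L(W)$, and choose a witness $(k^{ij},y^{ij})$ for each pair $(i,j)$. The vector $\bigwedge_jk^{ij}$ is at most $k$, and its $i$-th entry is at least $k_i$. Thus $k=\bigvee_i\bigwedge_jk^{ij}$, and the point $y=\bigvee_i\bigwedge_jy^{ij}$ lies in $C_k$.

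The excess $H-\varphi^\star$ is non-negative on $[\delta,1-\delta]^N$. By (5), the excess of a maximum or a minimum is then at most the sum of the two excesses. The expression for $y$ involves $N^2$ witnesses, which gives the bound. ∎

### B.4 Convergence result

*Proof of Theorem 3.* We show by induction that, at the start of each round and at termination:

- **(a)** every witness has $H(y)\le\varphi^\star+\Delta$;
- **(b)** $k^\star\in\mathcal L(W)$.

Initially, (a) holds by the Lipschitz bound, and $\mathcal L(W)=[K]^N$.

**Implementation of (7).** Consider a round, so that $\Delta>\varepsilon/2$. For any $k\in\mathcal L(W)$, Lemma 3 and (12) provide a starting point for Lemma 2 with $\Gamma=2N^2\Delta$. Rounding the resulting value upwards, we obtain $y(k)\in C_k$ and a rational $\hat\varphi(k)$ with

$$\varphi(k)\le H(y(k))\le\hat\varphi(k)\le\varphi(k)+\sigma,\qquad\sigma=131N^3\eta^2\Delta.$$

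On $\mathcal L(W)$, all these estimates lie in $[\varphi^\star,\varphi^\star+\Lambda]$, where $\Lambda=2N^2\Delta$. The ratio $\Lambda/\sigma$ is polynomial in $N$ and $b$, and does not depend on $\Delta$. Lemma 4 in Appendix C.1 therefore minimizes $\varphi$ on each set $\mathcal S$ with polynomially many estimates. Its error is at most

$$3NK\sigma\le786N^4b\,\eta\,\Delta\le\Delta/4,$$

which gives (7).

**Induction step.** For each $(i,j)$, the choice $(a,a')=(k_i^\star,k_j^\star)$ gives a set $\mathcal S$ containing $k^\star$. Its witness has $\hat\varphi\le\varphi^\star+\Delta/4$. Since all estimates are at least $\varphi^\star$, this witness is kept, which proves (b). Moreover, the smallest estimate is at most $\varphi^\star+\Delta/4$. Every kept witness thus has value at most $\varphi^\star+\Delta/2$, which proves (a).

**Conclusion.** At termination, (a) and (12) give $H(y)\le H^\star+\varepsilon$. There are at most $b$ rounds, each with at most $N^2K^2$ subproblems and witnesses. The bit lengths are bounded in Appendix C.2. ∎

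## C Algorithmic details

### C.1 Submodular minimization with inexact values

The following argument is standard. We include it because the algorithm must never evaluate a cell outside $\mathcal S$.

**Lemma 4.** *Let $\mathcal S\subseteq[K]^N$ be given by explicit constraints on one or two coordinates, each preserved by $\vee$ and $\wedge$. Let $\varphi$ be submodular on $\mathcal S$. Suppose we can query estimates $\varphi\le\hat\varphi\le\varphi+\sigma$ on $\mathcal S$, all lying in an interval of length $\Lambda$. With $\operatorname{poly}(N,K,\Lambda/\sigma)$ queries and polynomial additional work, we can either report that $\mathcal S$ is empty or find $k\in\mathcal S$ with $\hat\varphi(k)\le\min_{\mathcal S}\varphi+3NK\sigma$.*

*Proof.* We can find the least element of $\mathcal S$ above any given vector. While a constraint is violated, raise its coordinates to the least allowed values above them, and report failure if none exist. The vector stays below every element of $\mathcal S$ that dominates the starting vector, and it increases at most $NK$ times.

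Identify $k$ with the set $\{(i,a):a\le k_i\}$. Then $\mathcal S$ is closed under union and intersection. We can compute its least member, and its least member containing any given element. These data represent $\mathcal S$ as the family of down-sets of a partial order on $m\le NK$ elements (Birkhoff's representation; see Grötschel et al., 1988, Section 10.3). Let

$$\mathcal O=\{p\in[0,1]^m:p_e\ge p_{e'}\text{ whenever }e\preceq e'\}.$$

Given $p\in\mathcal O$, list the elements as $e_1,\dots,e_m$ in decreasing order of $p$, breaking ties along a linear extension of $\preceq$. The prefixes $X_0=\emptyset,\dots,X_m$ are down-sets. Set $q_{e_j}=\varphi(X_j)-\varphi(X_{j-1})$, and define $\hat q$ in the same way from $\hat\varphi$. Then $\|\hat q-q\|_\infty\le\sigma$ and $\|\hat q\|_\infty\le\Lambda$.

Let $X^\star$ be optimal. Applying submodularity to $X^\star\cap X_j$ and $X_{j-1}$, and summing over $j$, gives $\varphi(X^\star)\ge\varphi(\emptyset)+\langle q,\mathbf 1_{X^\star}\rangle$. Also, $\varphi(\emptyset)+\langle q,p\rangle$ is a convex combination of the values $\varphi(X_j)$. Hence

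$$\min_j\varphi(X_j)-\varphi(X^\star)\le\langle\hat q,p-\mathbf 1_{X^\star}\rangle+m\sigma.\tag{13}$$

For $t=1,\dots,J$, let $p_t$ be the Euclidean projection of $-s\sum_{t'<t}\hat q_{t'}$ onto $\mathcal O$, and let $\hat q_t$ be the vector associated with $p_t$. The regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Section 2) states that, for all $p\in\mathcal O$,

$$\sum_{t=1}^J\langle\hat q_t,p_t-p\rangle\le\frac{\|p\|_2^2}{2s}+s\sum_{t=1}^J\|\hat q_t\|_2^2.$$

Choose $J=\lceil2\Lambda/\sigma\rceil^2$ and $s=1/(\Lambda\sqrt J)$. The right-hand side is then at most $Jm\sigma$. By (13), some queried set has value at most $\varphi(X^\star)+2m\sigma$. The smallest estimate observed is thus at most $\varphi(X^\star)+(2m+1)\sigma\le\varphi(X^\star)+3NK\sigma$. ∎

### C.2 Finite precision

We store all points $y$ on a single dyadic grid with polynomially many bits, chosen to contain the endpoints of the cells. The operations $\vee$ and $\wedge$ preserve this grid.

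On $[\delta,1-\delta]^N$, the values and first two derivatives of $H$ have magnitude at most $2^{\mathrm{poly}}$. They can be approximated to any polynomial number of bits, since they involve only arithmetic and square roots. All tolerances in Appendix B.4 are at least $\varepsilon/\operatorname{poly}(N,b)$.

For a step of Lemma 2, we round the coefficients of $M$ and add a small multiple of the identity to preserve convexity. We solve the resulting rational convex quadratic program in polynomial time (Kozlov et al., 1980), and round its solution to the grid. Polynomially many bits make the total error at most $e/2$.

The projections in Lemma 4 are also rational convex quadratic programs. Their data are scaled sums of differences of estimates, so bit lengths stay polynomial across iterations. Every comparison made by the algorithm is between rational numbers.
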